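# Pairwise Mixing and the Square-Root Sparsity Barrier in Time Series Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oracle inequalities of Babii, Ghysels, and Striaukas for $\tau$-mixing data restrict the regressors two at a time. They need a sample size $T$ of order at least $s^2\log p$, where $p$ is the dimension and $s$ the sparsity. This paper shows that under such assumptions no estimator can avoid the square. We consider stationary sign-valued regressors, any two of which are independent i.i.d. sequences, and independent Gaussian errors. As $s\to\infty$ and $p/s\to\infty$, there is a sharp threshold at $T=2s^2\log(p/s)$. Above it, the LASSO has squared error of order at most $s\log(p/s)/T$. Below it, no estimator is uniformly consistent, even without noise. If any $k$ regressors are independent and $\log s=o(\log p)$, the threshold is divided by $k-1$. The lower bound extends to MIDAS regressions with a fixed dictionary.

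## 1 Introduction

Nowcasting models combine hundreds of series with samples that rarely exceed a few hundred quarters. Macroeconomic series move together, so many of them may be relevant at once. It therefore matters how many nonzero coefficients a regularized regression can learn from a sample of given length.

Babii, Ghysels, and Striaukas (2020), henceforth BGS, obtain oracle inequalities for the sparse-group LASSO (sg-LASSO) with heavy-tailed and persistent data. Their dependence assumption is unusually weak. It requires $\tau$-mixing only of the scalar processes $u_tx_{t,j}$ and $x_{t,j}x_{t,l}$, whereas Wong, Li, and Tewari (2020), for instance, assume that the whole vector is mixing. In return, the failure probability in BGS contains the term $p^2\exp(-cT/s^2)$, which confines the sparsity to $s\lesssim\sqrt{T/\log p}$. The same requirement appears in Babii, Ghysels, and Striaukas (2021). The sharper rates of Babii, Barbaglia, Ghysels, and Striaukas (2026) take a sample restricted eigenvalue condition as given.

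The requirement looks like an artifact. It comes from bounding the sample covariance matrix entry by entry, as in Bickel, Ritov, and Tsybakov (2009) and van de Geer and Bühlmann (2009), or in the coherence argument of Donoho and Elad (2003). For bounded, well-conditioned regressors that are i.i.d. over time, Rudelson and Zhou (2013) show that $T$ need only exceed $s$ by logarithmic factors. The closest lower bounds at the scale $s^2$ that we know of are computational and rest on hardness conjectures; see Ding, Kunisky, Wein, and Bandeira (2020), Buhai, Ding, and Tiegel (2024), and Kelner, Koehler, Meka, and Rohatgi (2024).

In this paper, we show that under pairwise assumptions the barrier is statistical, and we locate it exactly. We work in a very favorable case of the BGS framework: the regressors are random signs, the covariance matrix is the identity, the errors are Gaussian, and all the $\tau$-mixing coefficients in their assumption vanish. When $s\to\infty$ and $p/s\to\infty$, the critical sample size is
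$$T=2s^2\log(p/s).$$
Above it, the LASSO attains the rate familiar from independent data. Below it, the worst-case error of every estimator is comparable to the coefficient vector itself, with probability bounded away from zero. Independence of any fixed number $k$ of regressors only divides the threshold by $k-1$, provided that $\log s=o(\log p)$. We also show that, when the eigenvalues of the covariance matrix are bounded away from zero, the BGS requirement can be weakened from $s^2\log p$ to $s^2\log(p/s)$. That order is therefore optimal.

The lower bound uses a process in which, over long stretches of time, the sum of the relevant regressors equals the sum of $s$ irrelevant ones. Planted sparse null vectors also underlie the computational bounds above. The new difficulty is to leave the law of every pair of series exactly unchanged. Repairing a distribution by mixing it with another is a standard route to limited independence; see Alon, Goldreich, and Mansour (2003), Alon et al. (2007), Rubinfeld and Xie (2013), and O'Donnell and Zhao (2018). Here each coordinate is an entire time series, and we reach the sharp constant by building the repair one date at a time. Offsetting a hidden drift so that it vanishes in an observer's filtration is an idea from the insider trading models of Kyle (1985) and Back (1992).

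Section 2 describes the setting. Section 3 gives the lower and upper bounds, Section 4 covers mixed frequency data, and Section 5 concludes. Proofs are collected in the Appendix.

**Notation:** We write $[p]=\{1,\dots,p\}$, $|b|_q$ for the $\ell_q$ norm, $|b|_0$ for the number of nonzero entries, and $\|v\|_T^2=|v|_2^2/T$. The vector $b_S$ agrees with $b$ on $S$ and is zero elsewhere. The vector of ones is $\iota$, the entrywise product is $\circ$, and $d_{TV}$ is the total variation distance. An array of signs is *uniform* if its entries are i.i.d. and equal to $\pm1$ with probability $1/2$. Densities of sign arrays are taken with respect to the uniform law. Limits are as $T\to\infty$, and $p$ and $s$ depend on $T$.

## 2 High-dimensional regressions with pairwise mixing

Let $\mathbf y=\mathbf m+\mathbf u$, let $\mathbf X\beta$ approximate $\mathbf m$, and put $\hat\Sigma=\mathbf X^\top\mathbf X/T$ and $\Sigma=\mathbb E\hat\Sigma$. Given a partition $\mathcal G$ of $[p]$, the sg-LASSO $\hat\beta$ minimizes
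$$\|\mathbf y-\mathbf Xb\|_T^2+2\lambda\Omega(b),\qquad \Omega(b)=\alpha|b|_1+(1-\alpha)\sum_{G\in\mathcal G}|b_G|_2 .$$
The effective sparsity is defined by $\sqrt{s_\alpha}=\alpha\sqrt{|S_0|}+(1-\alpha)\sqrt{|\mathcal G_0|}$, where $S_0$ and $\mathcal G_0$ are the support and the group support of $\beta$. For groups of bounded size, $s_\alpha$ has the order of $|\beta|_0$.

BGS assume finite moments, polynomial $\tau$-mixing of each process $(u_tx_{t,j})$ and $(x_{t,j}x_{t,l})$, and a restricted eigenvalue condition on $\Sigma$. For a suitable $\lambda$, their Theorem 3.1 gives
$$\|\mathbf X(\hat\beta-\beta)\|_T^2+\lambda\,\Omega(\hat\beta-\beta)\lesssim s_\alpha\lambda^2+\|\mathbf m-\mathbf X\beta\|_T^2\tag{1}$$
with probability at least
$$1-\delta-O\big(p^2T^{1-\mu}s_\alpha^\mu+p^2e^{-cT/s_\alpha^2}\big).\tag{2}$$
Here $\mu>2$ grows without bound as the tails get lighter and the mixing faster. The last term in (2) is present however light the tails and fast the mixing. To isolate it, we use the following model.

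**Assumption 2.1 (Data).** *For a fixed integer $k\ge2$:*

*(i) $y_t=x_t^\top\beta+u_t$ with $|\beta|_0\le s$, where the $u_t$ are i.i.d. $N(0,\sigma^2)$, $\sigma\geq0$, and independent of the regressors;*

*(ii) $(x_t)_{t\in\mathbf Z}$ is strictly stationary with values in $\{-1,1\}^p$;*

*(iii) for every $J\subset[p]$ with $|J|\le k$, the array $(x_{t,j})_{t\in\mathbf Z,\,j\in J}$ is uniform.*

Let $\mathcal P_k$ be the set of laws of $(x_t)$ that satisfy (ii) and (iii). Under Assumption 2.1, each process $(u_tx_{t,j})$ and $(x_{t,j}x_{t,l})$ is i.i.d., so its $\tau$-mixing coefficients are zero at all positive lags. All moments are finite, $\Sigma=I_p$, and there is no approximation error. The data and restricted eigenvalue assumptions of BGS thus hold with arbitrarily large moment and mixing exponents. Since $\Sigma=I_p$, the population excess prediction risk of a vector $b$ equals $|b-\beta|_2^2$.

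## 3 The sparsity threshold

The results are stated in terms of the ratio
$$\vartheta_T=\frac{(k-1)T}{2s^2\log(p/s)}.$$

### 3.1 A lower bound for all estimators

For $\varrho>0$, let $B_s(\varrho)$ be the set of vectors in $\mathbf R^p$ with $s$ entries equal to $\varrho$ and all other entries zero.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds, $s\to\infty$, and $p/s\to\infty$. If $k\ge3$, suppose also that $\log s=o(\log p)$. Let $\limsup\vartheta_T\le\vartheta<1$, and let $\|\cdot\|$ be $|\cdot|_1$, $|\cdot|_2$, or $\Omega$. Then for all sequences $\varrho>0$ and $\sigma\ge0$,*
$$\liminf_{T\to\infty}\ \inf_{\tilde\beta}\ \sup_{P\in\mathcal P_k,\ \beta\in B_s(\varrho)}\Pr\Big(\|\tilde\beta-\beta\|\ge\tfrac12\|\beta\|\Big)\ge\frac{1-\vartheta}2,$$
*where the infimum is over all estimators based on $(y_t,x_t)_{t=1}^T$.*

The estimator may know $s$, $\varrho$, $\sigma$, and the law of every $k$ series. It does not know the joint law of all $p$ series, which in our construction depends on the support of $\beta$. Since $\varrho$ is arbitrary, the minimax risk over all $s$-sparse vectors is infinite for large $T$. Over those in the Euclidean unit ball, it stays bounded away from zero.

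The constant has a simple interpretation when $k=2$. Suppose that at each date the values of $s$ irrelevant regressors are a random permutation of the relevant ones. The two sets then have the same sum, and each cross correlation is only $1/s$. Over $T$ dates, such a correlation produces a likelihood ratio of about $\exp(T/2s^2)$. A given irrelevant regressor belongs to the duplicate set with probability about $s/p$. The duplicate can be concealed when the product of these two numbers is small, which is the condition $\vartheta_T<1$.

**Remark 3.1.** Take $k=2$, $p=T$, and $s\approx2\sqrt{T/\log T}$, so that $\vartheta_T\to1/4$. The polynomial term in (2) vanishes for large $\mu$. If the exponential term could be dropped, Corollary 3.1 of BGS would give $|\hat\beta-\beta|_1=O_P(1)$. In fact, for any estimator, the worst-case probability of an error of at least $\varrho s/2$ is no less than $3/8-o(1)$, for every $\varrho$.

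**Remark 3.2.** Theorem 3.1 concerns estimation and population prediction risk. It says nothing about the in-sample error $\|\mathbf X(\tilde\beta-\beta)\|_T$, which best subset selection controls for any design. The vector processes in the proof remain dependent over at least $T$ dates, so the theorem does not conflict with results that assume uniform mixing of the whole vector.

### 3.2 Estimation and prediction above the threshold

The next result shows that the constant in Theorem 3.1 is exact and that a convex program attains it.

**Theorem 3.2.** *Suppose that Assumption 2.1 holds, $s\to\infty$, $p/s\to\infty$, and $\liminf\vartheta_T>1$. There is a constant $C$, depending only on $k$ and $\liminf\vartheta_T$, such that for $\lambda>0$ with $\lambda\ge C\sigma\sqrt{\log(p/s)/T}$, every LASSO solution ($\alpha=1$) satisfies*
$$\|\mathbf X(\hat\beta-\beta)\|_T^2+|\hat\beta-\beta|_2^2\le Cs\lambda^2\qquad\text{and}\qquad|\hat\beta-\beta|_1\le Cs\lambda$$
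*with probability tending to one, uniformly over $P\in\mathcal P_k$ and $|\beta|_0\le s$.*

For example, let $k=2$, $p=T$, $\sigma=1$, and $s\approx c\sqrt{T/\log T}$. If $c<1$, the squared error of the LASSO is $O_P(\sqrt{\log T/T})$. If $c>1$, no estimator has an error that is uniformly bounded in probability.

**Remark 3.3.** For $k\ge3$, the proof of Theorem 3.1 still gives a failure probability bounded away from zero when $p\ge s^A$, with $A$ depending only on $k$ and $\vartheta$. Some lower bound on $p$ is necessary when $k\ge4$. In that case $\mathbb E\,\mathrm{tr}(\hat\Sigma-I_p)^4=O(p^3/T^2+p^4/T^3)$, so least squares is consistent for every $s$ if $p=o(T^{2/3})$.

The order $s^2\log(p/s)$ also suffices in the heavy-tailed setting. The next assumption consists of the two concentration bounds used by BGS and a strengthening of their restricted eigenvalue condition.

**Assumption 3.1.** *The groups have size at most $G^*$, and there are constants $\gamma,c_1,C_1>0$ and $\mu>2$ such that:*

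*(i) the smallest eigenvalue of $\Sigma$ is at least $\gamma$;*

*(ii) $\Pr(|\hat\Sigma_{jl}-\Sigma_{jl}|>x)\le C_1(T^{1-\mu}x^{-\mu}+e^{-c_1Tx^2})$ for all $j,l\in[p]$ and $x>0$;*

*(iii) $\Omega^*(\mathbf X^\top\mathbf u/T)\le\lambda/2$ with probability at least $1-\delta$, where $\Omega^*$ is the dual norm of $\Omega$.*

**Theorem 3.3.** *Under Assumption 3.1, for $\beta\ne0$ and some $c>0$, inequality (1) holds with probability at least*
$$1-\delta-O\big(p^2T^{1-\mu}s_\alpha^{\mu-2}+p^2T^{-1}e^{-cT/s_\alpha^2}\big).$$

When $p/s_\alpha\to\infty$, the last term vanishes as soon as $T\ge(2/c)s_\alpha^2\log(p/s_\alpha)$. By Theorem 3.1, only the constant in this requirement can be improved. Both upper bounds measure the excess of the random errors over a threshold rather than their maximum. Related devices are used for the score by Sun and Zhang (2013) and Bellec, Lecué, and Tsybakov (2018).

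## 4 Mixed frequency regressions

Consider $K$ series observed $m$ times per period. Let $Z_j$ be the $T\times m$ matrix of within-period observations of series $j$, and let $W$ be a fixed $m\times L$ dictionary matrix of full column rank. The MIDAS regression of BGS without autoregressive terms is
$$\mathbf y=\sum_{j=1}^KZ_jW\beta_j+\mathbf u,$$
with one group $\beta_j\in\mathbf R^L$ per series. Let the high-frequency process have a law in $\mathcal P_2$, in dimension $K$, and let the errors be as in Assumption 2.1. The regressors are then bounded, $\Sigma=I_K\otimes W^\top W$, and each product process is i.i.d. across periods.

**Corollary 4.1.** *Suppose that $g\to\infty$, $K/g\to\infty$, and $\limsup mT/\{2g^2\log(K/g)\}\le\vartheta<1$. Then the conclusion of Theorem 3.1 holds in this model, with the supremum over vectors that have $g$ groups equal to a given nonzero vector and all other groups zero.*

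Thus, under pairwise assumptions, neither the dictionary nor the group structure allows the number of relevant series to exceed the order $\sqrt{T/\log(K/g)}$.

## 5 Conclusion

The quadratic sparsity requirement in the theory of $\tau$-mixing regressions is the cost of restricting regressors two at a time. It persists when every pair is independent white noise, and in that case the LASSO reaches the exact limit available to any estimator. A theory that covers denser signals in very high dimensions has to restrict a growing number of series jointly. We have not determined the exact threshold for $k\ge3$ when $p$ is polynomial in $s$, nor whether the polynomial term in Theorem 3.3 is sharp.

# APPENDIX

## A.1 Concealing a duplicate

Let $\nu$ be the law of a pair $(U,V)$ of $N\times s$ sign matrices with columns $U_j$ and $V_i$. Define the law $H_\nu$ of $(U,Z)$, where $Z$ has $sn$ columns $Z_{i,b}$, $i\in[s]$, $b\in[n]$, as follows. Draw $(U,V)$ from $\nu$. Draw $b_1,\dots,b_s$ independently and uniformly from $[n]$, and put $Z_{i,b_i}=V_i$. Let all other columns of $Z$ be independent and uniform.

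**Proposition A.1.** *Fix $k\ge2$ and $\epsilon\in(0,1/10)$. Let $s,n\to\infty$ and $N\le2(1-5\epsilon)s^2\log n/(k-1)$. If $k\ge3$, suppose also that $n\ge s^{8k/\epsilon^2}$. Then there are laws $\nu$ of $(U,V)$ and $Q$ of $(U,Z)$ such that:*

*(i) $\nu$ is invariant under exchanging $U$ and $V$, and $\nu(U\iota=V\iota)\to1$;*

*(ii) under $Q$, any $k$ columns are independent and uniform;*

*(iii) $d_{TV}(Q,H_\nu)\to0$.*

Throughout this section, $s$ and $n$ are sufficiently large, and
$$D=n^{1-\epsilon},\qquad\eta=n^{-\epsilon/4},\qquad r=(1+\epsilon)/s.$$

### The case $k=2$

The *drift* of a random vector $z\in\{-1,1\}^N$ is $d_t=\mathbb E[z_t\mid z_1,\dots,z_{t-1}]$. The density of its first $t$ entries is $L_t=\prod_{v\le t}(1+d_vz_v)$.

The first lemma builds a duplicate whose pairwise likelihood ratios are all bounded.

**Lemma A.1.** *There is a law $\nu$ that satisfies (i), is invariant under changing the sign of any row of $(U,V)$, and has the following properties. Each of $U$ and $V$ is uniform. All products $U_j\circ V_l$ have the same law, with $0\le d_t\le r$ and $L_t\le2D$ for every $t$.*

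*Proof.* We generate the rows in order. Suppose that the law of the first $t-1$ rows has been defined. Let $L^{jl}_{t-1}$ be the density of the first $t-1$ entries of $U_j\circ V_l$, evaluated at their realized values. Call the cell $(j,l)\in[s]^2$ *closed* if $L_{t-1}^{jl}>D$, and *open* otherwise.

Suppose that no row or column of $[s]^2$ contains more than $\epsilon s/4$ closed cells. We claim that there is a doubly stochastic matrix $R$ that vanishes on closed cells and has entries at most $r$. By the max-flow min-cut theorem, it suffices to check that
$$r\cdot\#\{\text{open cells in }J\times I\}\ge|J|+|I|-s\qquad\text{for all }J,I\subset[s].$$
We may assume that the right side is positive and, by symmetry, that $|I|>s/2$. The left side is then at least
$$r|J|(|I|-\epsilon s/4)\ge(1+\epsilon)(1-\epsilon/2)|J||I|/s\ge|J||I|/s\ge|J|+|I|-s,$$
which proves the claim.

In this case, use Birkhoff's theorem to draw a permutation $\phi$ with $\Pr(\phi(j)=l)=R_{jl}$. Draw row $t$ of $U$ uniformly and independently, and put $V_{t,\phi(j)}=U_{t,j}$. If instead there are too many closed cells, put $R=0$ and draw the two rows independently and uniformly.

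In both cases, each of the two rows is uniform given the past, and $\mathbb E[U_{t,j}V_{t,l}\mid\text{past}]=R_{jl}$. Hence $U$ and $V$ are each uniform, and the drift of $U_j\circ V_l$ lies in $[0,r]$. Whether $(j,l)$ is closed depends only on the past of $U_j\circ V_l$, so the drift is zero when it is closed. Closed cells therefore stay closed, and $L_t^{jl}\le(1+r)D\le2D$.

Next, we show that the second case is unlikely ever to occur. Fix $j$ and $I\subset[s]$, and put $M_t=\prod_{l\in I}(L_t^{jl})^\epsilon$. Write $d_l$ for the drift of cell $(j,l)$ at date $t$, and let $\psi(d)=\{(1+d)^\epsilon+(1-d)^\epsilon\}/2$. Given the past and $\phi$, the product $U_{t,j}V_{t,l}$ equals one for $l=\phi(j)$, and the other products are independent and uniform. Thus, in both cases,
$$\begin{aligned}\mathbb E[M_t/M_{t-1}\mid\text{past}]&=\prod_{l\in I}\psi(d_l)\Big\{1+\sum_{l\in I}R_{jl}\Big(\frac{(1+d_l)^\epsilon}{\psi(d_l)}-1\Big)\Big\}\\&\le\exp\sum_{l\in I}\Big\{\epsilon rd_l-\frac{\epsilon(1-\epsilon)}2d_l^2+O(r^3)\Big\}\\&\le\exp\Big(|I|\Big\{\frac{\epsilon(1+\epsilon)}2r^2+O(r^3)\Big\}\Big).\end{aligned}$$
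The second line uses Taylor's formula and $R_{jl}\le r$. The third holds because the quadratic is increasing on $[0,r]$.

Since $(1+\epsilon)^3(1-5\epsilon)<1-2\epsilon$, we get $\mathbb EM_N\le n^{\epsilon(1-2\epsilon)|I|}$. By Markov's inequality, all cells in $\{j\}\times I$ end up closed with probability at most $n^{-\epsilon^2|I|}$. The same argument applies to columns. The second case therefore occurs with probability at most $2s2^sn^{-\epsilon^3s/4}\to0$. Outside this event, $U\iota=V\iota$.

Finally, permute the columns of $U$ and of $V$ independently at random, multiply the rows of $(U,V)$ by independent uniform signs, and exchange $U$ and $V$ with probability $1/2$. The new law of each product is the average of the previous ones. Its densities and drifts are weighted averages of the previous ones, so the bounds are preserved. ∎

From now on, $L_t$ and $d_t$ denote the functions on $\{-1,1\}^N$ given by this common law. We index the columns of $Z$ by a single letter $l$. Under $H_\nu$, each product $U_j\circ Z_l$ has density $1+(L_N-1)/n$. The second lemma supplies the opposite perturbation.

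**Lemma A.2.** *Put $c=1/(\eta n)$ and $\zeta=se^sn^{-\epsilon s/8}$. There is a law $\rho$ of $(U,Z)$ under which the product of two distinct columns of $U$, or of two distinct columns of $Z$, is uniform, and the law of each $U_j\circ Z_l$ is within total variation distance $\zeta$ of the law with density $1-c(L_N-1)$.*

*Proof.* We have $cL_t\le2n^{-3\epsilon/4}\le1/2$. The target is therefore a probability density, and its drift is
$$e_t=-\frac{cL_{t-1}d_t}{1-c(L_{t-1}-1)}\in[-2crL_{t-1},0].$$
Let $L_t^{jl}$, $d_t^{jl}$, and $e_t^{jl}$ be these functions evaluated at $U_j\circ Z_l$. Put $W_{j,t}=\sum_l(1+L_t^{jl})$, so that $W_{j,0}=2sn$ and $W_{j,t}\ge sn$. Say that the construction *stops* once some $W_{j,t}$ exceeds $2sn^{1+\epsilon/4}$.

If it has not stopped before date $t$, then
$$\sum_{j,l}(e_t^{jl})^2\le8c^2r^2D\sum_jW_{j,t-1}\le16(1+\epsilon)^2n^{-\epsilon/4}\to0.$$
Let $\Gamma$ be the symmetric matrix, indexed by the columns of $(U,Z)$, with unit diagonal, entry $\sin(\pi e_t^{jl}/2)$ for the pair $(U_j,Z_l)$, and zeros elsewhere. Its off-diagonal part has Frobenius norm less than one, so $\Gamma$ is positive definite. Let row $t$ consist of the signs of a $N(0,\Gamma)$ vector. By Sheppard's arcsine formula, $\mathbb E[U_{t,j}Z_{t,l}\mid\text{past}]=e_t^{jl}$. After stopping, let the rows be independent and uniform.

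At every date, distinct entries within the row of $U$, or within the row of $Z$, are conditionally uncorrelated. Their products thus have zero drift, which proves the first claim. The product $U_j\circ Z_l$ follows the target drift until stopping. Continuing it with that drift afterwards gives a coupling with the target law. It remains to show that stopping has probability at most $\zeta$.

Fix $j$ and put
$$\xi=\frac{W_{j,t}}{W_{j,t-1}}-1=\frac1{W_{j,t-1}}\sum_lL_{t-1}^{jl}d_t^{jl}U_{t,j}Z_{t,l}.$$
Then $|\xi|\le r$, and $\mathbb E[\xi\mid\text{past}]\le0$ because $e_t^{jl}\le0$. Since the $Z_{t,l}$ are conditionally uncorrelated,
$$\mathbb E[\xi^2\mid\text{past}]=\frac{\sum_l(L_{t-1}^{jl}d_t^{jl})^2}{W_{j,t-1}^2}\le\frac{2Dr^2}{sn}.$$
As $|s\xi/2|\le1$, we have $(1+\xi)^{s/2}\le1+s\xi/2+s^2\xi^2/4$. Hence $W_{j,t}^{s/2}\exp(-tsDr^2/2n)$ is a nonnegative supermartingale. Moreover, $NsDr^2/2n\le sn^{-\epsilon}\log n\le s$. The maximal inequality gives
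$$\Pr\Big(\max_{t\le N}W_{j,t}>n^{\epsilon/4}W_{j,0}\Big)\le e^sn^{-\epsilon s/8}.$$
A union bound over $j$ completes the proof. ∎

The third lemma removes the remaining error, at a cost that does not depend on $N$.

**Lemma A.3.** *Let $Q'$ be a law on $N\times p_0$ sign matrices under which the product of any two distinct columns is within total variation distance $\zeta$ of uniform. Then there is a law $Q''$ under which all these products are uniform and $d_{TV}(Q',Q'')\le p_0^4\zeta$.*

*Proof.* There are $M=\binom{p_0}2$ pairs $e=\{j,l\}$. Let $z_e$ be the product of the two columns in $e$, and let $q_e$ be its density. Define the measure $Q_1\le Q'$ by multiplying $Q'$ by $\min_e\min\{1,1/q_e(z_e)\}$. It has mass $1-\omega$, where $\omega\le\sum_e\int(q_e-1)_+\le M\zeta$. Under $Q_1$, each $z_e$ has density at most one. Let $\kappa_e$ be the deficit, a nonnegative measure of mass $\omega$.

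For $e=\{j,l\}$, define a measure $\Lambda_e$ of mass $\omega$ as follows. All columns except $l$ are independent and uniform. Column $l$ is the product of column $j$ and an independent vector with distribution $\kappa_e$. Under $\Lambda_e$, the distribution of $z_e$ is $\kappa_e$, and that of any other product is $\omega$ times the uniform law. Therefore
$$Q''=\frac{Q_1+\sum_e\Lambda_e}{1+(M-1)\omega}$$
is a probability measure with uniform products. Both $Q'$ and $Q''$ dominate $Q_1/\{1+(M-1)\omega\}$, so their distance is at most $M\omega\le p_0^4\zeta$. ∎

*Proof of Proposition A.1 for $k=2$.* Take $\nu$ from Lemma A.1 and $\rho$ from Lemma A.2, and put $Q'=(H_\nu+\eta\rho)/(1+\eta)$. Under $H_\nu$, each of $U$ and $Z$ is uniform. Products within $U$ and within $Z$ are therefore uniform under $Q'$. Since $\eta c=1/n$,
$$\frac{1+(L_N-1)/n+\eta\{1-c(L_N-1)\}}{1+\eta}=1,$$
so the remaining products are within $\zeta$ of uniform.

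Apply Lemma A.3 with $p_0=s(n+1)$, and then multiply the rows by independent uniform signs. Call the resulting law $Q$. Under $Q$, each column is uniform and independent of its product with any other column, and that product is uniform. This gives (ii). The sign changes leave $H_\nu$ invariant, so
$$d_{TV}(Q,H_\nu)\le\eta+s^5e^s(n+1)^4n^{-\epsilon s/8}\to0.\qquad∎$$

### The case $k\ge3$

Here $C$ denotes constants that depend only on $k$ and $\epsilon$.

*Step 1: the duplicate.* Let $U$ be uniform, and obtain $V$ by permuting each row of $U$ independently and uniformly at random. This law $\nu$ satisfies (i).

Call $(J,I)$ *admissible* if $J,I\subset[s]$, $I\ne\emptyset$, and $|J|+|I|\le k$. Let $\ell_{J,I}$ be the density of the columns $(U_J,V_I)$. For any sets $J',I'\subset[s]$,
$$\mathbb E\prod_{j\in J'}U_{t,j}\prod_{i\in I'}V_{t,i}=\mathbf 1\{|J'|=|I'|\}\binom s{|I'|}^{-1}.$$
One row of $(U_J,V_I)$ therefore has density $1+w$, where $|w|\le C/s$, $\int w=0$, and $\int w^2=|J||I|/s^2+O(s^{-4})$. By Taylor's formula and $|J|\le k-1$,
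$$\mathbb E_\nu\ell_{J,I}^\epsilon=\Big\{1+\frac{\epsilon(1+\epsilon)|J||I|}{2s^2}+O(s^{-3})\Big\}^N\le n^{\epsilon(1-2\epsilon)|I|}.$$
By Markov's inequality, the event that $\ell_{J,I}>D^{|I|}$ for some admissible pair has probability at most $(2s+1)^kn^{-\epsilon^2}\to0$.

On this event, replace $V$ by an independent uniform matrix, and call the new law $\nu'$. Then $d_{TV}(H_\nu,H_{\nu'})\to0$. Under $\nu'$, the matrix $U$ is still uniform, and for admissible pairs the density $f_{J,I}$ of $(U_J,V_I)$ is at most $D^{|I|}+1\le2D^{|I|}$.

*Step 2: the low-order components.* From now on, expectations are under the uniform law. Any function $f$ of the columns has the Hoeffding decomposition $f=\sum_Af_A$, where $f_A=\sum_{B\subset A}(-1)^{|A\setminus B|}\mathbb E[f\mid\text{columns in }B]$ has mean zero in each column of $A$. Put $f^{\le k}=\sum_{|A|\le k}f_A$. A density $f$ satisfies (ii) if and only if $f^{\le k}=1$.

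Let $h_{J,I}$ be the Hoeffding components of the density of $\nu'$, and let $g$ be the density of $H_{\nu'}$. Then $g^{\le k}=1+F$, where
$$F=\sum_{(J,I)\text{ admissible}}n^{-|I|}\sum_{b\in[n]^I}h_{J,I}\big(U_J,(Z_{i,b_i})_{i\in I}\big).$$
For $R\subset I$, let $\mathbb E_R$ integrate out the columns $V_i$, $i\in R$. The function $h_{J,I}$ is a signed sum of at most $2^k$ marginal densities, so $\mathbb E_R|h_{J,I}|\le CD^{|I|-|R|}$ everywhere. Combining this with the case $R=\emptyset$ gives
$$\mathbb E_Rh_{J,I}^2\le CD^{2|I|-|R|}.\tag{A.1}$$

We use a moment inequality for degenerate U-statistics; see Giné, Latała, and Zinn (2000). Let $h$ be a function of columns indexed by $I'$, $|I'|\le k$, with mean zero in each column. For $B_i\subset[n]$ and $q\ge2$, the $L_q$ norm satisfies
$$\Big\|\sum_{b\in\prod_iB_i}h\big((Z_{i,b_i})_{i\in I'}\big)\Big\|_q\le C_{q,k}\,n^{k/q}\max_{R\subset I'}n^{|R|/2}\sup(\mathbb E_Rh^2)^{1/2}.\tag{A.2}$$
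This form follows by induction on $|I'|$, for Hilbert-valued $h$, from Rosenthal's inequality for independent centered Hilbert-valued variables (Pinelis, 1994):
$$\mathbb E\Big\|\sum_b\xi_b\Big\|^q\le C_q\Big\{\Big(\sum_b\mathbb E\|\xi_b\|^2\Big)^{q/2}+\sum_b\mathbb E\|\xi_b\|^q\Big\}.$$
Applied to index $i$, the first term puts $i$ in $R$, and the second leaves it out and contributes a factor $n^{1/q}$.

Take $q=32k/\epsilon$. Fix a set $A$ of at most $k$ columns, and condition on these columns and on $U$. For an admissible $(J,I)$, split the sum over $b$ according to which columns of $A$ it uses. There are at most $(k+1)^k$ pieces, each of the form in (A.2). By (A.1), each piece, including the factor $n^{-|I|}$, has conditional $L_q$ norm at most
$$Cn^{k/q}\max_{R\subset I}(D/n)^{|I|-|R|/2}\le Cn^{k/q-\epsilon/2}.$$
There are at most $(2s+1)^k\le Cn^{\epsilon/8}$ admissible pairs. Hence $F'=F\mathbf 1\{|F|>\eta\}$ satisfies, everywhere,
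$$\mathbb E[|F'|\mid\text{columns in }A]\le\eta^{-q}\,Cn^{k-3\epsilon q/8}=Cn^{-3k}.$$
There are at most $Cn^{2k}$ sets $A$. It follows that $F''=(F')^{\le k}$ satisfies $|F''|\le Cn^{-k}\le\eta$ everywhere.

*Step 3: the repair.* Put
$$f=\frac{g+2\eta-(F-F')-F''}{1+2\eta}.$$
Since $|F-F'|\le\eta$ and $|F''|\le\eta$, we have $f\ge g/(1+2\eta)$. Also $f^{\le k}=1$. Thus $f$ is the density of a law $Q$ that satisfies (ii), and $d_{TV}(Q,H_{\nu'})\le2\eta$. This proves (iii). ∎

## A.2 Proofs of main results

*Proof of Theorem 3.1.* Fix $\epsilon\in(0,1/10)$ with $1-5\epsilon>\vartheta$. Put $n=\lfloor p/s\rfloor-1$ and $N=\lfloor2(1-5\epsilon)s^2\log n/(k-1)\rfloor$. Then Proposition A.1 applies, and $\limsup T/N\le\vartheta/(1-5\epsilon)$.

Label $s(n+1)$ of the regressors by $[s]\times[n+1]$. For $a\in[n+1]^s$, let $S_a=\{(i,a_i):i\in[s]\}$, and let $\beta^a\in B_s(\varrho)$ have support $S_a$. Given $(U,Z)$, form an $N\times p$ matrix $X$ by putting $U_i$ in position $(i,a_i)$ and $Z_{i,1},\dots,Z_{i,n}$ in the other positions $(i,\cdot)$, in order. Make the unlabeled columns independent and uniform. Let $Q^a$ and $H^a$ be the laws of $X$ induced by $Q$ and $H_\nu$.

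Stack independent matrices with law $Q^a$ along the time axis, and shift time by an independent uniform element of $[N]$. The resulting process is strictly stationary. Any $k$ of its coordinates form a uniform array conditionally on the shift, so its law $P^a$ belongs to $\mathcal P_k$. With probability at least $1-T/N$, the dates $1,\dots,T$ fall within a single matrix. Condition on such a shift.

Draw $a$ uniformly, and consider the model $(P^a,\beta^a)$. Replacing $Q^a$ by $H^a$ changes all probabilities by at most $d_{TV}(Q,H_\nu)=o(1)$. After this replacement, let $S_b$ be the set of positions that hold the columns of $V$. The pair $(a,b)$ is uniform over pairs that differ in every coordinate. Given $(a,b)$, the submatrices $(X_{S_a},X_{S_b})$ have law $\nu$, and all other columns are independent and uniform. By Proposition A.1(i), $(a,b,X)$ and $(b,a,X)$ have the same law.

On the event $E=\{X\beta^a=X\beta^b\}$, exchanging $a$ and $b$ leaves the data unchanged. The two events
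$$E\cap\{\|\tilde\beta-\beta^a\|<\|\beta^a\|/2\}\qquad\text{and}\qquad E\cap\{\|\tilde\beta-\beta^b\|<\|\beta^b\|/2\}$$
therefore have the same probability. They are disjoint, because $S_a\cap S_b=\emptyset$ implies $\|\beta^a-\beta^b\|\ge\max\{\|\beta^a\|,\|\beta^b\|\}$. Hence $\|\tilde\beta-\beta^a\|\ge\|\beta^a\|/2$ with probability at least $\Pr(E)/2=1/2-o(1)$.

The supremum over $a$ is at least the average. The lower limit in the theorem is thus at least $\{1-\vartheta/(1-5\epsilon)\}/2$. Letting $\epsilon\downarrow0$ gives the result. Keeping $\epsilon$ fixed gives the first statement of Remark 3.3. ∎

*Proof of Corollary 4.1.* Apply the same construction to the high-frequency process, with $(mT,K,g)$ in place of $(T,p,s)$. Let $\beta^a$ assign the given vector to each series in $S_a$. When $U\iota=V\iota$, we have $\sum_{j\in S_a}Z_j=\sum_{j\in S_b}Z_j$, so $\beta^a$ and $\beta^b$ generate the same data. The rest of the argument is unchanged. ∎

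*Proof of Theorem 3.2.* Put $\bar p=p/s$ and $E=\hat\Sigma-I_p$, which has zero diagonal. Let $S$ be a set of size $s$ containing the support of $\beta$. Choose $\theta\in(0,1)$ such that $\theta^2\vartheta_T\ge1$ for large $T$. Put $\epsilon=(1-\theta)/8$, and suppose that $\epsilon\lambda\ge\sigma\sqrt{2\log\bar p/T}$. Note that $s^2/T\to0$.

If $\Pr(\xi>x)\le Be^{-x^2/2v}$ for all $x>0$, then integration gives
$$\mathbb E(\xi-x)_+^2\le2Bve^{-x^2/2v}.\tag{A.3}$$
The tail condition holds for $|E_{jl}|$ with $(B,v)=(2,1/T)$, and for $|(\mathbf X^\top\mathbf u)_l|/T$ with $(2,\sigma^2/T)$.

For $l\notin S$, put $A_l=\sum_{j\in S}|E_{jl}|$. Then $A_l/s$ is the average of $(k-1)^{-1}\sum_{j\in J}|E_{jl}|$ over subsets $J\subset S$ of size $k-1$; a similar averaging appears in Koiran and Zouzias (2014). For each such $J$, the variables $E_{jl}$, $j\in J$, are independent. By Jensen's inequality, for $t>0$,
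$$\mathbb Ee^{tA_l/s}\le2^{k-1}\exp\Big(\frac{t^2}{2(k-1)T}\Big).$$
The tail condition therefore holds for $A_l$ with $B=2^{k-1}$ and $v=s^2/\{(k-1)T\}$.

Let $\eta^2$ be the largest of the four quantities
$$\sum_{j,l\in S}E_{jl}^2,\qquad\sum_{j,l}\Big(|E_{jl}|-\frac ks\Big)_+^2,\qquad\frac1s\sum_{l\notin S}(A_l-\theta)_+^2,\qquad\frac1{s\lambda^2}\sum_l\Big(\frac{|(\mathbf X^\top\mathbf u)_l|}T-\epsilon\lambda\Big)_+^2.$$
By (A.3) and $\theta^2\vartheta_T\geq1$, their expectations are at most $s^2/T$, $4s^2/T$, $2^ks^2/T$, and $2\epsilon^2/\log\bar p$, respectively. Thus $\eta\to0$ in probability, uniformly. We work on the event that $\eta$ is below a small constant depending on $k$ and $\epsilon$.

Put $\Delta=\hat\beta-\beta$ and $f=\sqrt s\,\|\mathbf X\Delta\|_T$. The second quantity gives $|\Delta|_2^2\le\|\mathbf X\Delta\|_T^2+(k/s)|\Delta|_1^2+\eta|\Delta|_2^2$. Hence
$$\sqrt s\,|\Delta|_2\le\sqrt2f+\sqrt{2k}\,|\Delta|_1\qquad\text{and}\qquad2\eta\sqrt s\,|\Delta|_2\le f/2+\epsilon|\Delta|_1.\tag{A.4}$$
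Let $w=\mathrm{sign}(\Delta_S)$. The first quantity gives $\|\mathbf Xw\|_T^2\le s(1+\eta)$. Using the first and third quantities, and then (A.4),
$$\begin{aligned}|\Delta_S|_1=w^\top\hat\Sigma\Delta-w^\top E\Delta&\le\sqrt{1+\eta}\,f+\theta|\Delta_{S^c}|_1+2\eta\sqrt s\,|\Delta|_2\\&\le2f+\theta|\Delta_{S^c}|_1+\epsilon|\Delta|_1.\end{aligned}$$
Since $1-\theta=8\epsilon$, this rearranges to
$$|\Delta_S|_1-|\Delta_{S^c}|_1\le4f-3\epsilon|\Delta|_1.\tag{A.5}$$
The first-order condition of the LASSO, the fourth quantity, (A.4), and (A.5) now give
$$\begin{aligned}f^2/s&\le\Delta^\top\mathbf X^\top\mathbf u/T+\lambda(|\Delta_S|_1-|\Delta_{S^c}|_1)\\&\le\lambda\big(\epsilon|\Delta|_1+\eta\sqrt s\,|\Delta|_2+4f-3\epsilon|\Delta|_1\big)\le\lambda(5f-\epsilon|\Delta|_1).\end{aligned}$$
Therefore $f\le5s\lambda$ and $|\Delta|_1\le25s\lambda/\epsilon$. The bound on $|\Delta|_2$ follows from (A.4). ∎

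*Proof of Theorem 3.3.* Put $x=\gamma/(128G^*s_\alpha)$. Integrating the tail bound in Assumption 3.1(ii) gives
$$\mathbb E\sum_{j,l}(|\hat\Sigma_{jl}-\Sigma_{jl}|-x)_+^2\lesssim p^2\big(T^{1-\mu}x^{2-\mu}+T^{-1}e^{-c_1Tx^2}\big).$$
By Markov's inequality, with the stated probability this sum is at most $\gamma^2/4$ and the event in Assumption 3.1(iii) holds.

Put $\Delta=\hat\beta-\beta$. On this event, $\gamma|\Delta|_2^2\le\|\mathbf X\Delta\|_T^2+x|\Delta|_1^2+\gamma|\Delta|_2^2/2$. Since $|\Delta|_1^2\le G^*\Omega^2(\Delta)$,
$$2\sqrt{s_\alpha}\,|\Delta|_2\le\sqrt{8s_\alpha/\gamma}\,\|\mathbf X\Delta\|_T+\Omega(\Delta)/4.$$
The triangle and Cauchy–Schwarz inequalities give $\Omega(\beta)-\Omega(\hat\beta)\le2\sqrt{s_\alpha}\,|\Delta|_2-\Omega(\Delta)$. As in BGS, the first-order condition gives
$$\|\mathbf X\Delta\|_T^2\le\lambda\Omega(\Delta)/2+\|\mathbf X\Delta\|_T\|\mathbf m-\mathbf X\beta\|_T+\lambda\{\Omega(\beta)-\Omega(\hat\beta)\}.$$
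Combining the three inequalities,
$$\|\mathbf X\Delta\|_T^2+\lambda\Omega(\Delta)/4\le\|\mathbf X\Delta\|_T\Big(\|\mathbf m-\mathbf X\beta\|_T+\lambda\sqrt{8s_\alpha/\gamma}\Big),$$
which implies (1). ∎
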